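# A Square-Root Approximation Threshold for the Caching-Offloading Gain under Convex Costs and Static Next-Hop Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The LOAM framework of Zhang and Yeh jointly optimizes forwarding, caching, and computation placement under convex costs, and states a $1/2$ approximation for the caching-offloading gain. We determine how good such a guarantee can be when loops are prevented by static next-hop sets. The answer depends on $q$, the largest number of cache nodes that one task can reach.

For every fixed $q$, no polynomial-time algorithm achieves a factor above $1/(2\sqrt q)$ unless $\mathrm{NP}=\mathrm{RP}$, even with linear cache prices. Conversely, a randomized algorithm achieves $(1-o(1))/(2\sqrt q)$ for convex link and computation costs with linear cache prices, and $1/(13\sqrt q)$ with convex cache costs. Thus, with linear cache prices and assuming $\mathrm{NP}\ne\mathrm{RP}$, the factor $1/2$ is exactly optimal for $q=1$, it is unattainable for every $q\ge2$, and no constant factor holds for all $q$.

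## 1 Introduction

A dispersed computing network must decide where to send requests, where to compute, and which data and results to store. Congestion couples these decisions. A cache hit releases link capacity, and the value of that capacity depends on whether other traffic is routed to use it.

Zhang and Yeh [1] capture this coupling in LOAM, a model with hop-by-hop forwarding, elastic caches, computation reuse, and convex costs. Their offline objective is a gain $G=M+N$, where $M$ is the saving in communication and computation cost and $-N$ is the cache cost. Their Theorem 1 states that a Frank–Wolfe method attains $\frac12M+N$, evaluated at an optimum, up to a vanishing error. We ask what the best possible coefficient of $M$ is.

When routes are fixed, constant factors are well established. The caching gain has a $1-1/e$ approximation for linear costs [2, 3] and for convex queueing costs [4]. For elastic caches on fixed routes, Zhang and Yeh [5] obtain $1/2$ from the "submodular + concave" method of Mitra, Feldman, and Karbasi [6].

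Less is known when routes are also optimized. Ioannidis and Yeh [7] obtain $1-1/e$ for linear costs, with a baseline that sums the costs of all candidate routes. With link capacities, Li et al. [8] guarantee the primal steps of a heuristic, and Xie et al. [9] give complexity results and guarantees for special cases. To our knowledge, the approximation threshold for joint routing and caching under general convex costs has not been determined.

We show that the guarantee stated in [1] does not hold and that, assuming $\mathrm{NP}\ne\mathrm{RP}$, no other algorithm can restore it. We then find the guarantee that replaces it. All our results use static acyclic next-hop sets, which are one of the loop-prevention mechanisms of [1] and also the hop-by-hop model of [7]. Let $q$ bound the number of cache nodes reachable by a task. Our contributions are as follows.

- **Hardness.** For every fixed $q\ge1$, any factor above $1/(2\sqrt q)$ is NP-hard to attain. This holds with one computation, unit sizes, linear cache prices, and piecewise-linear convex link costs (Theorem 1).
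- **A matching algorithm.** For convex link and computation costs and linear cache prices, a randomized algorithm attains
$$\alpha_q=\frac1{2\sqrt q}\left(1-\frac{\sqrt{\sqrt q-1}}{2\sqrt q}\right).\tag{1}$$
This equals the hardness bound at $q=1$, is asymptotic to it as $q\to\infty$, and is always at least $3/4$ of it. For convex cache costs the algorithm attains $1/(13\sqrt q)$ (Theorem 2).
- **Consequences for LOAM.** The smoothness assumptions of [1] do not make a constant factor possible (Corollary 1). A three-node example shows, without any complexity assumption, that its offline algorithm has no positive factor.

## 2 Network model

### 2.1 Cache-enabled computing network

We use the model of [1]. A task $\tau$ requests computation $m$ on data item $k$ at rate $r_\tau$. Its computation interest (CI) travels until some node decides to compute. That node issues a data interest (DI), which travels toward a server of $k$. A cached result answers a CI, and a cached item answers a DI. Responses retrace the paths of the interests.

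We describe this by a *state graph*. At node $i$ there are CI states $(i,m,k)$ and DI states $(i,k)$. There are three kinds of arcs.

| Arc | Present when | Load per unit of flow |
|---|---|---|
| $(i,m,k)\to(j,m,k)$ | $j$ is a permitted CI next hop | result size, on link $(j,i)$ |
| $(i,m,k)\to(i,k)$ | always | workload, on CPU $i$ |
| $(i,k)\to(j,k)$ | $j$ is a permitted DI next hop | data size, on link $(j,i)$ |

The permitted next hops are part of the input. They are the complements of the static blocked sets of [1, Section 4.4]. We keep only states reachable by some task. The state graph is acyclic, and its sinks are exactly the DI states at the corresponding servers.

### 2.2 Node-based strategies

Some nodes have caches. A state is *cacheable* if it is at such a node and is not a sink. The *reach* $q$ is the largest number of cache nodes at which a single task can arrive. In particular, $q$ never exceeds the number of nodes.

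A strategy $\phi$ gives each non-sink state $s$ a caching probability $y_s\ge0$ and forwarding fractions $\phi_{ss'}\ge0$ with
$$y_s+\sum_{s'}\phi_{ss'}=1 .$$
We require $y_s=0$ unless $s$ is cacheable. Of the traffic entering $s$, a fraction $y_s$ is answered and a fraction $\phi_{ss'}$ moves to $s'$. This determines the vector $F$ of link and CPU loads. The cache size at node $i$ is $Y_i=\sum_{s\text{ at }i}L_sy_s$, where $L_s$ is the size of the result or item.

### 2.3 Problem formulation

The *service cost* is $c(F)=\sum_eD_e(F_e)$, where $e$ ranges over links and CPUs. The cache at node $i$ costs $B_i(Y_i)$. All these functions are convex, nondecreasing, and zero at zero.

As in [1], let $T_0<\infty$ be the largest service cost of a strategy that caches nothing, and define
$$M(\phi)=T_0-c(F),\qquad N(\phi)=-\sum_iB_i(Y_i),\qquad G=M+N .$$
An algorithm has *factor $\alpha$* if, given $\delta>0$, it runs in time polynomial in the input size and $1/\delta$ and returns $\phi$ with
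$$\mathbb E\,G(\phi)\ \ge\ \alpha M(\phi^*)+N(\phi^*)-\delta\tag{2}$$
for some maximizer $\phi^*$ of $G$. Theorem 1 of [1] has this form with $\alpha=1/2$. Our algorithm will satisfy (2) for every strategy $\phi^*$.

For the algorithm, we assume that convex programs in the given cost functions can be solved to additive error $\delta$ in polynomial time. Numerical rounding is absorbed in $\delta$.

## 3 Hardness: no factor above $1/(2\sqrt q)$

**Theorem 1.** *Fix an integer $q\ge1$ and $\alpha>1/(2\sqrt q)$. On instances of reach $q$, no deterministic algorithm has factor $\alpha$ unless $\mathrm P=\mathrm{NP}$, and no randomized algorithm does unless $\mathrm{NP}=\mathrm{RP}$. This holds even with one computation, unit sizes, free CPUs, linear cache costs, and piecewise-linear link costs, and when all strategies without caching have the same cost.*

By the last property, the theorem also holds if gain is measured against the *best* strategy without caching.

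In our construction, a request can either visit a cache to release capacity or take a transit route to use capacity released by others. Gain arises only on links where both happen. The released capacity is the product of a routing fraction and a caching probability, which produces the square root. The division of traffic between the two roles produces the factor $1/2$.

### 3.1 The source problem

Fix a rational $\varepsilon\in(0,1)$. Choose a prime $Q\ge\max\{5,q/\varepsilon\}$ with $\ln(2Q^2)/Q\le\varepsilon^2/4$, and let
$$\mathcal H=\{(a_0+a_1l)_{l\in\mathbb F_Q}:a_0,a_1\in\mathbb F_Q\}.$$
This subgroup of $\mathbb F_Q^Q$ has $Q^2$ elements. It is *balanced pairwise independent*: any two coordinates of a uniform element are independent and uniform.

In Max-$\mathcal H$, each constraint $u$ has $Q$ distinct variables $v(u,l)$, $l\in\mathbb F_Q$. It requires their tuple of values to lie in a given coset $\mathcal H_u$ of $\mathcal H$.

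Chan [10] proved the following. For a proper balanced pairwise independent subgroup $C$ of $A^k$, with $A$ a finite abelian group and $k\ge3$, and for any $\varepsilon'>0$, it is NP-hard to distinguish Max-$C$ instances of value at least $1-\varepsilon'$ from those of value at most $|C|/|A|^k+\varepsilon'$. Hence it is NP-hard to distinguish these two cases:

- **Yes:** some assignment satisfies a fraction at least $1-\varepsilon$ of the constraints.
- **No:** every assignment satisfies a fraction at most $2Q^{2-Q}$.

As usual, weights are removed by rounding them and repeating constraints, and unused variables are deleted. We then take $Q^2$ disjoint copies of the instance, indexed by $\omega\in\mathcal H$, which preserves the value. A variable in copy $\omega$ has *class* $\omega$.

Number the resulting constraints $1,\dots,n$, and put $\nu_v=\deg(v)/(Qn)$. Then $\sum_v\nu_v=1$, and each class has total weight $Q^{-2}$.

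### 3.2 Network construction

We describe links in the direction in which interests travel. The stated cost is charged on the reverse link, which carries the responses. Links with no stated cost are free, and hops not listed are blocked. Every node may compute at no cost, and all sizes and workloads are $1$. Fix an integer $R\ge1+1/\varepsilon$ and a rational $\beta>0$.

**Items.** There is an item $k=(v,t)$ for every variable $v$ and every $t\in\mathbb F_Q$. It has the class of $v$, weight $\nu_k=\nu_v$, and total request rate $\Lambda_k=\nu_k/Q$. These rates sum to $1$.

**Stations and requesters.** At each level $j=1,\dots,q$ there are $K_j=nR^{q-j}$ *stations*. Each station consists of junction nodes $0,\dots,n$. Every station below level $q$ has a parent one level up, and every parent has $R$ children.

For each item $k$ and each level-1 station, one requester node issues requests for $k$ at rate $\Lambda_k/K_1$. Put
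$$\mu_j=\frac1{Q^2K_j}.$$
Note that $\mu_j\le1/(Q^2n)\le\Lambda_k$ for all $j$ and $k$.

**Metered links.** For every station $J$, constraint $u$, position $l\in\mathbb F_Q$, value $b\in\mathbb F_Q$, and $h\in\mathcal H_u$, create a link $e(J,u,l,b,h)$ with two new endpoints. If $J$ has level $j$, the link has level $j$ and is *owned* by the item $k=(v(u,l),\,b-j)$. Its cost is
$$D_e(F_e)=\frac{(F_e-\Lambda_k)_+}{qQn}.$$
Item $k$ owns exactly $Qn\nu_k/\mu_j$ links of level $j$.

**Spines and caches.** Item $k$ has a *spine*, which is a path through new nodes $g_{k,1},\dots,g_{k,q+1}$. Between $g_{k,j}$ and $g_{k,j+1}$ it traverses all level-$j$ links owned by $k$, joined by free links. The node $g_{k,q+1}$ is the server of $k$.

For $j\le q$, a cache node $(k,j)$ is attached to $g_{k,j}$ as a leaf. There are no other caches. If this cache has size $Y_{kj}$, put $z_{kj}=\Lambda_kY_{kj}/\mu_j$ and charge $\beta\nu_kz_{kj}/q$. Thus
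$$N=-\beta\bar z,\qquad\text{where }\ \bar z=\frac1q\sum_{k,j}\nu_kz_{kj}.$$

**Transit routes.** Let $k$ have class $\omega$. For each station $J$, constraint $u$, and $a\in\mathcal H_u$, *route $a$* joins junction $u-1$ to junction $u$ through the $Q$ links
$$e(J,u,l,a_l,a+\omega),\qquad l\in\mathbb F_Q,$$
joined by free links. The route is permitted for $k$ if $k$ owns none of these links.

Some route is always permitted, because the variable of $k$ occurs at most once in $u$ and each coordinate of $\mathcal H_u$ takes every value. For a fixed item, different routes have different last indices $a+\omega$. They are therefore internally disjoint, so hop-by-hop forwarding cannot switch between them.

**Next hops.** The permitted hops for item $k$ are as follows.

- A CI at a requester may go to $g_{k,1}$ over a *toll link* with cost $D_e(F_e)=F_e$.
- A DI at a requester goes to that requester's level-1 station. It crosses this station and then each of its ancestors along permitted routes, and then goes to $g_{k,1}$.
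- CIs and DIs may move forward along the spine of $k$.
- A CI at $g_{k,j}$ may enter cache node $(k,j)$, where it has no further CI hop. A DI issued there returns to $g_{k,j}$.

The state graph is acyclic, the reach is $q$, and the instance has polynomial size. Each individual request visits at most one cache node.

### 3.3 The gap

Let $e$ be a level-$j$ link owned by $k$. Write $S_e$ for its transit load, and $\Delta_e$ for the total hit rate at caches $(k,1),\dots,(k,j)$.

**Lemma 1.** *Every strategy without caching has service cost $T_0=1$. Every strategy satisfies*
$$M=\frac1{qQn}\sum_{e\text{ metered}}\min\{S_e,\Delta_e\}.\tag{3}$$

*Proof.* See Appendix A.

The next lemma says that, in a No instance, choosing routes gives almost no advantage in finding released capacity. It is a list version of the constraint-versus-variable argument, which Chan [10] also applies to predicates of this kind.

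**Lemma 2.** *In a No instance, choose any lists $P_v\subseteq\mathbb F_Q$, and let $A_u=\max_{a\in\mathcal H_u}|\{l:a_l\in P_{v(u,l)}\}|$. Then*
$$\frac1{Qn}\sum_uA_u\ \le\ \sum_v\nu_v\frac{|P_v|}Q+\varepsilon .$$

*Proof.* See Appendix B.

**Lemma 3.** *In a Yes instance, some strategy has $\bar z=1$ and $M\ge1-2\varepsilon$. In a No instance, every strategy has*
$$M\ \le\ \frac{\sqrt{\bar z}}{2\sqrt q}+\varepsilon(1+\bar z).\tag{4}$$

*Proof.* See Appendix C.

Theorem 1 follows by taking $\beta$ close to $1/(4\sqrt q)$. The details are in Appendix D.

## 4 Offline method: a matching approximation

### 4.1 A convex relaxation

A *flow* for task $\tau$ injects one unit at its initial state and absorbs an amount $x_{\tau s}\ge0$ at each cacheable state $s$. It is otherwise conserved until it reaches a sink. Let $w_{\tau s}\ge x_{\tau s}$ be its inflow at $s$, including any injection.

A flow is *complete* if it absorbs nothing. A family of flows, one for each task and weighted by the rates $r_\tau$, has a load vector $F$ that is linear in the flows. The following lemma adapts Gallager's conversion from flows to forwarding fractions [11].

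**Lemma 4.** *Suppose a family of flows and caching probabilities $y$ satisfy $x_{\tau s}\le y_sw_{\tau s}$ for all $\tau,s$. Then one can compute a strategy with caching probabilities $y$ whose loads are at most those of the family. Moreover, every family of complete flows has service cost at most $T_0$.*

*Proof.* See Appendix E.

An actual strategy satisfies the nonconvex equation $x_{\tau s}=y_sw_{\tau s}$. For a target factor $\alpha$, we relax it as follows:
$$\begin{aligned}
\text{maximize}\quad&\alpha\,(T_0-c(F))-\sum_i\hat B_i\\
\text{subject to}\quad&x_{\tau s}\le y_s\le1,\qquad w_{\tau s}\,B_i\!\left(L_sx_{\tau s}/w_{\tau s}\right)\le\psi_s,\\
&B_i\Big(\sum_{s\text{ at }i}L_sy_s\Big)\le\hat B_i,\qquad\sum_{s\text{ at }i}\psi_s\le\hat B_i .
\end{aligned}\tag{5}$$
The variables are the flows and $y,\psi,\hat B$. The constraints range over tasks $\tau$, cache nodes $i$, and cacheable states $s$ at $i$.

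The expression $wB_i(Lx/w)$ is defined to be $0$ at $w=0$. It is the perspective of a convex function, a standard tool for tightening relaxations [12], so (5) is a convex program. The constant $T_0$ need not be computed.

Any strategy $\phi^*$ gives a feasible point with $\psi_s=B_i(L_sy_s)$ and $\hat B_i=B_i(Y_i)$. Indeed, $w_{\tau s}\le1$, and a convex function vanishing at zero is superadditive. Hence the value of (5) is at least $\alpha M(\phi^*)+N(\phi^*)$.

### 4.2 Algorithm and guarantee

The algorithm selects about a $1/\sqrt q$ fraction of the caches and sets their caching probabilities to compensate. Half of each task's traffic is spread over the selected caches, and the other half follows the relaxation.

**Algorithm 1 (Sample and Split).** For linear cache costs, set $\alpha=\alpha_q$, $\theta=1/\sqrt q$, and $\kappa=1$. For general convex cache costs, set $\alpha=1/(13\sqrt q)$, $p=\lceil\sqrt{2q}\,\rceil$, $\theta=1/p$, and $\kappa=1/2$.

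1. Solve (5), obtaining flows $f_\tau$. For each cacheable state $s$, put
$$\rho_s=\max_\tau\frac{x_{\tau s}}{\max\{w_{\tau s},\theta\}}.$$
2. Select cacheable states, independently at different nodes.
   - *Linear case:* with probability $\theta$ select all of the node's states, and otherwise select none.
   - *Convex case:* sort the node's states by decreasing $L_s\rho_s$, and select those whose rank lies in a uniformly random residue class modulo $p$.

   Set $\hat y_s=\kappa\rho_s$ for selected states and $\hat y_s=0$ for the others.
3. Let $n_\tau$ be the number of nodes that have a selected state reachable by $\tau$. For each such node, take a path from the initial state of $\tau$ to a sink that visits all states of that node reachable by $\tau$. Let $f'_\tau$ be the uniform mixture of these paths. If $n_\tau=0$, use any path to a sink.
4. Put $\xi_{\tau s}=\kappa\min\{1,1/(\theta n_\tau)\}$ if $s$ is selected and reachable by $\tau$, and $\xi_{\tau s}=0$ otherwise. Let $\gamma_s$ be a unit flow on a fixed path from $s$ to a sink, and form
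$$\hat f_\tau=\frac12f'_\tau+\frac12\Big(f_\tau+\sum_s(1-\xi_{\tau s})\,x_{\tau s}\gamma_s\Big).\tag{6}$$
5. Apply Lemma 4 to $\hat f$ and $\hat y$, and return the resulting strategy.

The paths in step 3 exist because a task has at most two states at any node, and an arc leads from the CI state to the DI state.

**Theorem 2.** *On instances of reach at most $q$ with convex link and computation costs, Algorithm 1 satisfies (2) for every strategy $\phi^*$. Its factor is $\alpha_q$ from (1) when cache costs are linear, and $1/(13\sqrt q)$ when they are convex.*

*Proof.* See Appendix F.

## 5 Interpretation and corollaries

Assume $\mathrm{NP}\ne\mathrm{RP}$. By Theorems 1 and 2, the best factor is $\Theta(q^{-1/2})$ for convex cache costs. For linear cache costs it is $(1-O(q^{-1/4}))/(2\sqrt q)$, and it equals $1/2$ at $q=1$.

The hard instances can also be made to meet the regularity assumptions of [1].

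**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm has a constant factor $\alpha>0$ in the model of Section 2. This remains true if every node has a cache and every cost function is strictly increasing with a Lipschitz derivative.*

*Proof.* See Appendix G.

**Where the earlier argument breaks.** The theorem of [6] invoked in [1] requires the submodular term to be *nondecreasing*. However, $M$ is *nonincreasing* in the forwarding fractions. With one next hop per state, the substitution $y=1-\phi$ reverses the direction. With several next hops, $y$ no longer determines the strategy.

The failure is visible on three nodes. Node 1 issues requests at unit rate, node 3 is the server, and node 2 has the only cache, with cost $\eta Y$. Links between 1 and 3 cost $F_e$, and links between 1 and 2 cost $\eta F_e$. Sizes are $1$ and CPUs are free. A CI may move from 1 to 2, and DIs follow $2\to1\to3$. Then $T_0=1+2\eta$.

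Start by computing at node 1 and caching nothing, so that $G=2\eta$. Forwarding a CI has marginal cost $1+2\eta$, against $1$ for computing locally. Caching at node 2 has no marginal benefit, since that node has no traffic. The Frank–Wolfe iteration of [1] therefore never moves.

Yet sending all CIs to node 2 and caching the result there gives $G=1$. Since $M\le T_0$, an optimum has $\frac12M+N\ge\frac12-\eta$, while the output has gain $2\eta$.

The starting point also satisfies the modified KKT condition of [1], although its total cost is at least $1/(2\eta)$ times the optimum. This is consistent with the instance-dependent gap in Theorem 2 of [1]. A related failure of nearest-server routing appears in [7].

## 6 Conclusion

For convex service costs, linear cache prices, and static next-hop sets, the approximation threshold of the caching-offloading gain is asymptotically $1/(2\sqrt q)$, assuming $\mathrm{NP}\ne\mathrm{RP}$. Convex cache costs change it by at most a constant factor.

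Our hard instances use links that charge only above a threshold, or smooth versions of them. They do not settle the special case of M/M/1 costs, or the variant that ranges over all loop-free strategies without static next-hop sets. The exact threshold for each fixed $q\ge2$ also remains open. With linear cache prices, it lies between $\alpha_q$ and $1/(2\sqrt q)$.

## Appendix A. Proof of Lemma 1

Let $\sigma\in[0,1]$ be the total rate of requests computed at their requesters. These requests take transit routes. All others cross a toll link, at total cost $1-\sigma$.

No request meets a cache before it reaches its own spine. Each transit request therefore crosses exactly $qQn$ metered links on the way, so $\sum_eS_e=\sigma qQn$.

A request for $k$ crosses each level-$j$ link of its spine exactly once, as a CI or as a DI, unless one of the first $j$ caches answers it. The load on such a link is thus $\Lambda_k-\Delta_e+S_e$. Consequently,
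$$c(F)=1-\sigma+\frac1{qQn}\sum_e(S_e-\Delta_e)_+=1-\frac1{qQn}\sum_e\min\{S_e,\Delta_e\}.$$
Without caching every $\Delta_e$ is zero. Hence $T_0=1$, and (3) follows. ∎

## Appendix B. Proof of Lemma 2

Put $\eta=\varepsilon/2$, $d_v=|P_v|/Q$, and $\bar d=\sum_v\nu_vd_v\le1$. Assign the variables independently, giving each value in $P_v$ weight $e^\eta$ and each other value weight $1$. The normalizing constant for $v$ is
$$Q\big(1+(e^\eta-1)d_v\big)\le Q\exp\big((\eta+\eta^2)d_v\big).$$
By considering only a tuple that attains $A_u$, we obtain
$$\Pr[u\text{ is satisfied}]\ \ge\ Q^{-Q}\exp\Big(\eta A_u-(\eta+\eta^2)\sum_ld_{v(u,l)}\Big).$$
In a No instance, the left side averages to at most $2Q^{2-Q}$ over $u$. Jensen's inequality gives
$$\frac\eta n\sum_uA_u-(\eta+\eta^2)Q\bar d\ \le\ \ln(2Q^2).$$
Dividing by $\eta Q$ yields
$$\frac1{Qn}\sum_uA_u\le\bar d+\eta+\frac{\ln(2Q^2)}{\eta Q}\le\bar d+\varepsilon.\qquad∎$$

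## Appendix C. Proof of Lemma 3

**Yes case.** Let $\pi$ satisfy a fraction at least $1-\varepsilon$ of the constraints. Call item $k=(v,t)$ *active* if $t+j=\pi(v)$ for some $j\in\{1,\dots,q\}$. This $j$ is unique because $q<Q$.

For an active item, send all its CIs to cache $(k,j)$, and cache the data there with probability $\mu_j/\Lambda_k\le1$. The hit rate is $\mu_j$, and $z_{kj}=1$. Cache nothing else. Each variable has exactly $q$ active items, so $\bar z=1$.

All inactive items take transit routes. At a satisfied constraint $u$, they use the route $a=(\pi(v(u,l)))_l$. This route is permitted, since all its links are owned by active items. At other constraints they use any permitted route.

Consider a level-$j$ link $e=e(J,u,l,a_l,h)$ of a satisfied constraint. Its owner is active at level $j$, so $\Delta_e=\mu_j$. Its transit traffic consists of the inactive items of class $h-a$. These have total rate $Q^{-2}(1-q/Q)$, of which a fraction $1/K_j$ crosses $J$. Thus $S_e=\mu_j(1-q/Q)$.

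For each level and each satisfied constraint there are $K_jQ^3=Q/\mu_j$ such links. By (3),
$$M\ge(1-\varepsilon)(1-q/Q)\ge1-2\varepsilon .$$

**No case.** Fix a strategy, and define $\sigma$ as in Appendix A. Let $w_{kj}$ be the fraction of the requests for $k$ that visit cache $(k,j)$. Transit requests visit no cache, and other requests visit at most one. Hence
$$\sum_{k,j}\Lambda_kw_{kj}\le1-\sigma.\tag{7}$$
A visitor to $(k,j)$ is answered by the result or by the data with total probability at most $Y_{kj}$. The hit rate there is therefore at most $\mu_jw_{kj}z_{kj}$. Since $\mu_{j'}/\mu_j=R^{j'-j}$, every level-$j$ link $e$ owned by $k$ has
$$\Delta_e\le\mu_j\Big(w_{kj}z_{kj}+\sum_{j'<j}R^{j'-j}z_{kj'}\Big).\tag{8}$$

Call a pair $(k,j)$ *heavy* if $w_{kj}z_{kj}>\sigma/Q$, and *light* otherwise. Give the same name to the level-$j$ links owned by $k$. In (3), we bound the minimum by $S_e$ on heavy links and by $\Delta_e$ on light links.

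For heavy links, fix a level $j$ and define the lists
$$P_v=\{t+j:\ ((v,t),j)\text{ is heavy}\}.$$
The level-$j$ link $e(J,u,l,b,h)$ is heavy exactly when $b\in P_{v(u,l)}$. So every level-$j$ route for $u$ contains at most $A_u$ heavy links, and these routes carry total rate $\sigma$. By Lemma 2, the heavy links of level $j$ contribute to $M$ at most
$$\frac{\sigma}{qQn}\sum_uA_u\ \le\ \frac1q\sum_{k:\,(k,j)\text{ heavy}}\nu_k\frac\sigma Q+\frac\varepsilon q .$$

A light pair $(k,j)$ has $Qn\nu_k/\mu_j$ links. By (8), they contribute at most
$$\frac{\nu_k}q\Big(w_{kj}z_{kj}+\sum_{j'<j}R^{j'-j}z_{kj'}\Big).$$
Summed over all pairs, the terms with $j'<j$ total at most $\bar z/(R-1)\le\varepsilon\bar z$. Therefore
$$M\le\frac1q\sum_{k,j}\nu_k\min\Big\{\frac\sigma Q,\ w_{kj}z_{kj}\Big\}+\varepsilon(1+\bar z).$$

Bound each minimum by the geometric mean of its arguments. Using $\Lambda_k=\nu_k/Q$, the Cauchy–Schwarz inequality, and (7), the first term is at most
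$$\frac{\sqrt\sigma}q\sum_{k,j}\sqrt{\Lambda_kw_{kj}}\sqrt{\nu_kz_{kj}}\ \le\ \frac{\sqrt{\sigma(1-\sigma)\,q\bar z}}q\ \le\ \frac{\sqrt{\bar z}}{2\sqrt q}.\qquad∎$$

## Appendix D. Proof of Theorem 1

Write $\bar\alpha=1/(2\sqrt q)$. Since $M\ge0$, we may assume $\alpha\le1$. Choose rational numbers $0<\varepsilon\le(\alpha-\bar\alpha)/7$ and $\beta\in[\bar\alpha/2+\varepsilon,\ \bar\alpha/2+2\varepsilon]$.

In a No instance, (4) and $\sqrt{\bar z}\le(1+\bar z)/2$ show that every strategy has
$$G\le\Big(\frac{\bar\alpha}2+\varepsilon\Big)(1+\bar z)-\beta\bar z\le\frac{\bar\alpha}2+\varepsilon .$$

In a Yes instance, every maximizer $\phi^*$ has $G(\phi^*)\ge1-2\varepsilon-\beta$ and $M(\phi^*)\le T_0=1$. Hence
$$\alpha M(\phi^*)+N(\phi^*)=G(\phi^*)-(1-\alpha)M(\phi^*)\ge\alpha-2\varepsilon-\beta\ge\frac{\bar\alpha}2+3\varepsilon .$$
An algorithm with factor $\alpha$, run with $\delta=\varepsilon$, thus achieves $\mathbb E\,G\ge\bar\alpha/2+2\varepsilon$.

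The gain of the output can be evaluated in polynomial time, so a deterministic algorithm distinguishes the two cases. Since $G\le1$, a randomized algorithm exceeds $\bar\alpha/2+\varepsilon$ with probability at least $\varepsilon$ in a Yes instance, and never does so in a No instance. Repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix E. Proof of Lemma 4

Sum the flows with weights $r_\tau$. Let $W_s$ be the total inflow at a non-sink state $s$, let $f_{ss'}$ be the total flow on arc $(s,s')$, and put $O_s=\sum_{s'}f_{ss'}$. The hypothesis gives $O_s\ge(1-y_s)W_s$.

If $O_s>0$, set $\phi_{ss'}=(1-y_s)f_{ss'}/O_s$. Otherwise, split $1-y_s$ arbitrarily among the outgoing arcs.

We claim that the strategy's traffic at $s$ is at most $W_s$, and that its flow on each arc $(s,s')$ is at most $f_{ss'}$. Proceed in topological order. The traffic bound at $s$ follows from the bounds on its incoming arcs. If $O_s>0$, the flow on $(s,s')$ is then at most $W_s(1-y_s)f_{ss'}/O_s\le f_{ss'}$. If $O_s=0$, then $(1-y_s)W_s=0$, and nothing leaves $s$. This proves the claim, and with it the bound on loads.

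For complete flows, take $y=0$. Then $O_s=W_s$, and the same induction gives equality. The loads are therefore those of a strategy without caching, whose cost is at most $T_0$. ∎

## Appendix F. Proof of Theorem 2

Throughout, $x,w,y,\psi,\hat B$ and $F$ refer to the solution of (5).

**Caching probabilities.** For every task $\tau$ and every cacheable state $s$ at node $i$,
$$\rho_s\le1,\qquad\theta\rho_s\le y_s,\qquad x_{\tau s}\le\rho_s(w_{\tau s}+\theta),\qquad\theta B_i(L_s\rho_s)\le\psi_s.\tag{9}$$
The first three follow from the definition of $\rho_s$ and from $x_{\tau s}\le\min\{w_{\tau s},y_s\}$.

The fourth is trivial if $\rho_s=0$. Otherwise, let $x,w$ belong to a task that attains the maximum, and put $w^+=\max\{w,\theta\}$. Convexity and $B_i(0)=0$ give
$$B_i(L_sx/w^+)\le\frac w{w^+}B_i(L_sx/w)\le\frac{\psi_s}\theta .$$

**Cache cost.** We show that the expected cache cost at node $i$ is at most $\hat B_i$. In the linear case, this follows from $\mathbb E\,\hat y_s=\theta\rho_s\le y_s$.

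In the convex case, we use a grouping argument in the style of Shmoys and Tardos [13]. Consider the sorted list of sizes $L_s\rho_s$. Let $Z$ be the largest selected size, or $0$ if nothing is selected. Every later selected size is at most the average of the $p$ entries immediately before it, and these blocks of entries are disjoint. By (9), the selected sizes therefore sum to at most
$$Z+\theta\sum_sL_s\rho_s\le Z+\sum_sL_sy_s .$$
Also, $\mathbb E\,B_i(Z)\le\theta\sum_sB_i(L_s\rho_s)\le\sum_s\psi_s\le\hat B_i$. Since $\kappa=1/2$, convexity bounds the expected cache cost by
$$\frac12\,\mathbb E\,B_i(Z)+\frac12B_i\Big(\sum_sL_sy_s\Big)\le\hat B_i .$$

**Feasibility.** Expression (6) is a flow for $\tau$, and it absorbs $\frac12\xi_{\tau s}x_{\tau s}$ at $s$. This amount is zero unless $s$ is selected and reachable by $\tau$. In that case the inflow of $\hat f_\tau$ at $s$ is at least $\frac12(w_{\tau s}+1/n_\tau)$, while (9) gives
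$$\xi_{\tau s}x_{\tau s}\le\kappa\rho_s\min\Big\{1,\frac1{\theta n_\tau}\Big\}(w_{\tau s}+\theta)\le\hat y_s\Big(w_{\tau s}+\frac1{n_\tau}\Big).$$
So Lemma 4 applies for every outcome of the sampling.

**Retained hits.** We claim that
$$\mathbb E\,\xi_{\tau s}\ge2\alpha\quad\text{for every cacheable }s\text{ reachable by }\tau.\tag{10}$$
The state $s$ is selected with probability $\theta$.

In the linear case, conditional on this event, $n_\tau$ is stochastically at most $1+\mathrm{Bin}(q-1,\theta)$. Let $X\sim\mathrm{Bin}(q,\theta)$, which has mean $\sqrt q$ and variance $\sqrt q-1$. The identity $\mathbb E[Xg(X)]=q\theta\,\mathbb E\,g(1+\mathrm{Bin}(q-1,\theta))$, applied to $g(t)=\min\{1,\sqrt q/t\}$, gives
$$\mathbb E\,\xi_{\tau s}\ge\frac{\mathbb E\min\{X,\sqrt q\}}q=\frac{\sqrt q-\frac12\mathbb E|X-\sqrt q|}q\ge\frac{\sqrt q-\frac12\sqrt{\sqrt q-1}}q=2\alpha_q .$$

In the convex case, each other cache node counts toward $n_\tau$ with probability at most $2/p$. Since $p\ge2$ and $p^2\ge2q$,
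$$\mathbb E[\theta n_\tau\mid s\text{ selected}]\le\frac1p+\frac{2(q-1)}{p^2}\le\frac32 .$$
We have $\min\{1,1/t\}\ge1-t/4$ for $t>0$, and $p\le2\sqrt q$. Therefore
$$\mathbb E\,\xi_{\tau s}\ge\frac1{2p}\cdot\frac58\ge\frac5{32\sqrt q}\ge\frac2{13\sqrt q}.$$
This proves (10).

**Service cost.** Let $\Gamma_s$ be the load vector of $\gamma_s$, and let $F'$ be the load vector of the family $f'$. Put
$$\bar F=F+\sum_{\tau,s}r_\tau x_{\tau s}\Gamma_s,\qquad F''=F+\sum_{\tau,s}r_\tau(1-\xi_{\tau s})x_{\tau s}\Gamma_s .$$
Both $F'$ and $\bar F$ are loads of complete flows, so each has cost at most $T_0$ by Lemma 4. The vectors $F$ and $\bar F$ are not random.

For each link or CPU $e$, we can write
$$F''_e=\zeta_eF_e+(1-\zeta_e)\bar F_e ,$$
where $\zeta_e\in[0,1]$ is the average of the $\xi_{\tau s}$ with the fixed weights $r_\tau x_{\tau s}\Gamma_{s,e}$. If all these weights vanish, take $\zeta_e=1$. By (10), $\mathbb E\,\zeta_e\ge2\alpha$.

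Since $D_e$ is convex and $D_e(F_e)\le D_e(\bar F_e)$, summing over $e$ gives
$$\mathbb E\,c(F'')\le2\alpha\,c(F)+(1-2\alpha)\,c(\bar F)\le2\alpha\,c(F)+(1-2\alpha)T_0 .$$
The returned strategy has loads at most $\frac12(F'+F'')$. Its expected service cost is thus at most
$$\frac12T_0+\frac12\,\mathbb E\,c(F'')\le T_0-\alpha\,(T_0-c(F)).$$

Combining this with the cache cost bound gives
$$\mathbb E\,G\ge\alpha\,(T_0-c(F))-\sum_i\hat B_i .$$
The right side is the objective of (5), which is at least $\alpha M(\phi^*)+N(\phi^*)-\delta$ for every strategy $\phi^*$. ∎

## Appendix G. Proof of Corollary 1

Assume $\alpha\le1$, choose $q$ with $1/(2\sqrt q)<\alpha$, and take the instance from Appendix D.

Replace the corner of each threshold cost by a short quadratic piece, and add a small positive linear term to every link and CPU cost. Inverse-polynomial parameters suffice to change every strategy's service cost, and hence $T_0$, by at most $\varepsilon/10$. The derivatives then have polynomially bounded Lipschitz constants.

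Next, give every remaining node a cache with linear price $P$, where $P$ is twice the sum of the maximum slopes of all link and CPU costs. Suppose a strategy stores a total amount $Y$ in these new caches. Empty them and rescale the affected forwarding fractions, choosing arbitrary fractions where all of them were zero.

Under the natural coupling, a request's trajectory changes only if a new cache would have answered it. This has probability at most $Y$. The total request rate is $1$, and a request uses each resource at most twice. So each load increases by at most $2Y$, and the service cost increases by at most $PY$. The new caches therefore do not increase the optimal gain.

Thus the optimal gain changes by at most $\varepsilon/5$, and $M\le1+\varepsilon/10$ for every strategy. Appendix D uses only the optimal gain and the upper bound on $M$. Its gap of $\varepsilon$ shrinks by at most $\varepsilon/2$, so the same argument applies. ∎
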